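\documentclass[12pt]{article}
\usepackage[margin=23mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\K}{\mathit{C}\,}
\newcommand{\PA}{\mathrm{PA}}

\begin{document}

\title{How Many Bits of Axioms Can a Coin Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\let\eps=\varepsilon

By Chaitin's theorem, proving that a given string has Kolmogorov complexity at least $n$ requires about $n$ bits of new axioms. These have to be taken on trust. Shen~\cite{shen} studied axioms that need no trust, since they are obtained by coin tossing and are provably true with high probability, and showed that they give no new theorem fixed in advance. We show that they nevertheless reduce exponentially the amount that must be trusted. If the simplest true axiom implying a universal statement has complexity $n$, then the statement follows from one (long) random axiom and a true axiom of complexity $\log n+O(1)$ that is chosen after the coin is tossed. Here the error probability is an arbitrarily small constant. The bound is optimal for every true universal statement (Proposition~\ref{main}). We also find how many bits of axioms are needed to replace the coin when the chance of success drops to the chance of error, or below it.

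\section{The price of a theorem}

We work over Peano arithmetic $\PA$. ``True'' means true in the standard model, and ``universal'' means $\Pi_1$. The plain Kolmogorov complexity $\K(x)$ is the length of a shortest program that prints $x$, and $\K(x\mid y)$ is the same for programs with input $y$. As in~\cite{brstv}, the optimality of the programming language is assumed to be provable in $\PA$. Sentences are identified with strings. Logarithms are binary, and $\log 0=0$.

The \emph{price} of a true sentence $F$ is
$$
P(F)=\min\{\K(A) : A \text{ is true and } \PA+A\vdash F\}.
$$
Several axioms can be joined into one, so this is the total amount of information that we must add to $\PA$ to get $F$. Chaitin's theorem~\cite{chaitin74} says that a true statement ``$\K(x)\ge n$'' about an $n$-bit string $x$ has price $n\pm O(1)$.

The following standard fact will be used twice. If $\PA+A\vdash F$ and at least one of the sentences $A$ and $F$ is universal, then
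\begin{equation}\label{sigma}
\PA\vdash\ \lnot F\to \text{``$A$ is refutable in $\PA$''}.
\end{equation}
Indeed, $\PA$ proves that a universal sentence is refutable if it is false; apply this to $A$ or to $F$.

\section{Random axioms and trusted axioms}

Let us recall the \emph{proof strategies} of~\cite{shen}. Suppose we have proved that a formula $R(x)$ fails for at most a $\delta$-fraction of the strings of some given length. Then we may pay $\delta$, choose a uniformly random string $r$ of this length, and accept $R(r)$ as a \emph{random axiom}. A strategy with capital $\eps$ is a finite tree of such steps in which at most $\eps$ is paid along every branch. For a leaf $v$, let $R_v$ be the conjunction of the random axioms on the way to $v$.

Strategies are \emph{sound} in every model $M$ of $\PA$: with probability at least $1-\eps$ the sentence $R_v$ holds in $M$. Indeed, if the axioms accepted before a vertex hold in $M$, then so does the bound proved there. Hence at most a $\delta$-fraction of the sons get an axiom that fails in $M$, and we use induction from the leaves to the root. Taking for $M$ a model of $U+\lnot F$, we get Shen's \emph{conservation theorem} for every theory $U\supseteq\PA$: if $U+R_v\vdash F$ with probability greater than $\eps$, then $U\vdash F$.

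So random axioms alone do not prove a new fixed statement. The advantage found in~\cite{shen} and in its extended version~\cite{brstv} concerns the length of proofs, and it rests on the assumption $\mathrm{NP}\ne\mathrm{PSPACE}$; see~\cite{monroe} for recent conjectures about lengths. (The existence of infinite random sequences does give new theorems over weak fragments of arithmetic~\cite{cs}, but these theorems are provable in $\PA$.) We ask a different question: \emph{can random axioms lower the price of a theorem?}

Let $\eps=2^{-d}$ with $d\ge 2$. The \emph{randomized price} $P_\eps(F)$ is the least $\ell$ for which some strategy with capital $\eps$ reaches, with probability at least $1-\eps$, a leaf $v$ such that
$$
\PA+R_v+A_v\vdash F\quad\text{for some true sentence $A_v$ with } \K(A_v)\le\ell.
$$
We call $A_v$ the \emph{trusted axiom}. Think of a sceptical reader who checks all derivations and tosses the coin herself. At the end she asks an authority to confirm one sentence. If the authority confirms only true sentences, she accepts a false $F$ with probability at most $\eps$, whoever has designed the strategy. It matters that $A_v$ may depend on $v$: for an axiom fixed before the tosses, conservation leaves nothing to gain.

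Our answers are:
\begin{itemize}
\item for every true universal statement the randomized price is the logarithm of the price, up to an additive term depending only on $\eps$ (Proposition~\ref{main});
\item for arbitrary statements we pay, up to a factor of $2$ and a similar additive term, for the most complex axiom instead of all the axioms together (Proposition~\ref{general});
\item universal random axioms, such as ``$\K(r)\ge n-d$'', save only $O(1)$ bits on universal statements (Proposition~\ref{nosaving}).
\end{itemize}
In Section~\ref{guessing} we remove the authority and guess the axiom. In Section~\ref{prefixes} the authority only points to the incompressible prefixes of a random sequence.

\section{Exponential saving}

\begin{prop}[logarithmic price]\label{main}
For every true universal statement $F$ and every $\eps=2^{-d}$ with $d\ge2$,
$$
\log P(F)-O(1)\ \le\ P_\eps(F)\ \le\ \log P(F)+O(d).
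$$
The constants do not depend on $F$ and $d$. The upper bound is achieved by a strategy that makes one random step and succeeds with probability $1$.
\end{prop}

The lower bound holds for all true sentences. Let $T_\ell$ be $\PA$ together with all true sentences of complexity at most $\ell$. If $P_\eps(F)=\ell$, then $T_\ell\vdash F$ by conservation. For each program of length at most $\ell$ write one bit saying whether it prints a true sentence. These bits allow us to compute the conjunction of all the new axioms of $T_\ell$. Hence $P(F)\le 2^{\ell+1}+O(1)$.

The idea of the upper bound is best seen for Chaitin's halting probability $\Omega$. To determine its first $N$ bits, one needs $N-O(\log N)$ bits of axioms~\cite{chaitin87}. Suppose somebody announces a value $y$ for $\lfloor 2^N\Omega\rfloor$. Two different integers between $0$ and $2^N$ are congruent modulo at most $N$ primes. So for a prime $q$ chosen at random among about $N/\eps$ first primes, the implication
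$$
\lfloor 2^N\Omega\rfloor\equiv y\pmod q\quad\to\quad \lfloor 2^N\Omega\rfloor=y
$$
is a legal random axiom. It remains to trust one statement ``$\lfloor 2^N\Omega\rfloor\equiv b\pmod q$'' with $b<q$. With binary numerals it is only $O(\log N+d)$ symbols long. To get the exact bound, we replace primes by an error-correcting code.

\begin{lemma}\label{fingerprint}
Let $S_1,\dots,S_N$ be sentences, where $N=2^j$. There is a formula $R(x)$ that provably fails for at most a $2^{-d}$-fraction of the strings of length $j+d$ and has the following property. For every string $r$ of this length there is a true sentence $B_r$ such that $\PA+R(r)+B_r$ proves all true $S_i$ and refutes all false ones. The sentence $B_r$ can be computed from the list $S_1,\dots,S_N$, from $d$ and $r$, and from $d+4$ more bits.
\end{lemma}

We need a code $E$ that maps $N$-bit strings to words of length $2^dN$ over an alphabet of size $2^{d+4}$, such that the codewords of any two different strings agree in fewer than $N$ positions. Two random words agree in $N$ or more positions with probability at most
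$$
\binom{2^dN}{N}\,2^{-(d+4)N}\le (e/16)^N<4^{-N},
$$
and there are fewer than $4^N$ pairs of strings. So such a code exists. We take the first one found by exhaustive search, and index the positions by strings $r$ of length $j+d$.

For $s\in\{0,1\}^N$ let $[s]$ be the conjunction of the sentences $S_i$ with $s_i=1$ and $\lnot S_i$ with $s_i=0$. By propositional logic exactly one of the sentences $[s]$ holds. Let $[y]$ be the true one, and let $G_s=\{r: E(s)_r=E(y)_r\}$. Listing these finite sets explicitly, put
$$
R(x)=\bigwedge_{s\ne y}\bigl([s]\to x\notin G_s\bigr),\qquad\qquad
B_r=\bigvee_{s:\ E(s)_r=b}[s],\quad\text{where } b=E(y)_r.
$$
Considering the cases $[s]$ one by one, $\PA$ proves that $R$ fails for fewer than $N$ of the $2^dN$ strings. The sentence $B_r$ is true because $[y]$ is one of its disjuncts, and $R(r)$ excludes all the other disjuncts. So together they imply $[y]$. To write $B_r$ down we do not need $y$; the letter $b$ is enough. The lemma is proved.

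Now let $F$ be a true universal statement, and let $N=2^j$ be the least power of two that exceeds $P(F)$. Call a program \emph{bad} if it prints a sentence refutable in $\PA$. Let $g_N$ be the number of bad programs of length less than $N$. This is an $N$-bit number, and we apply the lemma to the sentences $S_i$ saying ``the $i$th bit of $g_N$ is $1$''.

For every $r$, the theory $\PA+R(r)+B_r$ proves the correct value of $g_N$. Each bad program is provably bad, so this theory proves for every other program of length less than $N$ that it is not bad. One of these other programs prints a true sentence $A$ with $\PA+A\vdash F$. Thus the theory proves that $A$ is not refutable, and by~\eqref{sigma} it proves $F$.

The list $S_1,\dots,S_N$ is computable from $j$. So $B_r$ is computable from a self-delimiting description of $d$ followed by $r$ and $b$, since $j$ can be recovered from the total length. Hence $\K(B_r)\le j+2d+O(\log d)$. (End of proof.)

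In particular, for fixed $\eps$ a true statement ``$\K(x)\ge n$'' about an $n$-bit string has randomized price $\log n\pm O(1)$.

\textbf{Remark}. This does not contradict Chaitin's theorem, because the random axiom contains $y$ and is long. The designer of the strategy has to know $y$, which is not computable; as in~\cite{brstv}, strategies need not be effective. The gain is that the reader does not have to believe the value $y$ or anything else the designer says. We make no claim about the length of the derivation of $F$.

\section{Arbitrary statements}

Let $H(F)$ be the least $\ell$ such that $T_\ell\vdash F$. So now any number of true axioms may be used, and we measure only the most complex one.

\begin{prop}[one axiom instead of many]\label{general}
For every true sentence $F$ and every $\eps=2^{-d}$ with $d\ge 2$,
$$
H(F)\le P_\eps(F)\le 2H(F)+O(d).
$$
For every $n$ there is a true sentence for which $H(F)$, $P_\eps(F)$ and $P(F)$ are all equal to $n\pm O(1)$.
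\end{prop}

We have already seen the first inequality. For the second one let $\ell=H(F)$. Apply Lemma~\ref{fingerprint} to the list of all sentences of complexity at most $\ell$, padded by ``$0=0$'' to length $2^{\ell+1}$. Then $\PA+R(r)+B_r$ contains $T_\ell$. The list is computable from the number of halting programs of length at most $\ell$, written with $\ell+1$ bits. The string $r$ has $\ell+1+d$ bits. So $\K(B_r)\le2\ell+O(d)$.

For the last claim let $y_n$ be the first string of length $2^n$ that has complexity at least $2^n$. Consider the $2^n$ true sentences of the form ``the $i$th bit of $y_n$ is $b$'', where $y_n$ is given by its definition. Each has complexity, and therefore price, at most $n+O(1)$. If $T_\ell$ proves them all, we can find $y_n$ from $n$ and the $2^{\ell+1}-1$ bits that describe $T_\ell$. Then $2^n\le 2^{\ell+1}+O(\log n)$. So $H(F)\ge n-O(1)$ for one of these sentences, and always $P_\eps(F)\le P(F)$. (End of proof.)

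Thus the word ``universal'' cannot be omitted in Proposition~\ref{main}.

\section{Are incompressibility axioms enough?}

The motivating example of a random axiom is ``$\K(r)\ge|r|-d$''. One could hope to replace the axiom of Lemma~\ref{fingerprint} by the conditional version ``$\K(r\mid y)\ge|r|-d$''. This is impossible, whatever conditions we choose.

\begin{prop}[no saving]\label{nosaving}
Let $F$ be a universal statement. Consider a strategy with capital $\eps$ whose random axioms are all universal. Assume that with probability greater than $\eps$ it reaches a leaf $v$ such that $\PA+R_v+A_v\vdash F$ for a true sentence $A_v$ of complexity at most $\ell$. Then $P(F)\le\ell+O(1)$.
\end{prop}

We construct one true axiom of complexity at most $\ell+O(1)$ that implies all such $F$. A \emph{certificate} for a universal sentence $G$ consists of
\begin{itemize}
\item a strategy with universal random axioms;
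\item a set $V$ of its leaves whose total probability exceeds the capital;
\item for each $v\in V$, a program $u_v$ of length at most $\ell$ that prints a sentence $A_v$ with $\PA+R_v+A_v\vdash G$.
\end{itemize}
We do not require the sentences $A_v$ to be true, so certificates can be enumerated given $\ell$. By soundness, every certificate has a leaf $v\in V$ with true $R_v$.

Consider a process that enumerates certificates, searches for counterexamples to all universal sentences, and sometimes \emph{selects} a certificate. A program is \emph{blocked} at a given moment if it equals $u_v$ for a leaf $v\in V$ of a previously selected certificate, and no counterexample to $R_v$ has been found yet. An enumerated certificate for $G$ is \emph{eligible} if a counterexample to $G$ has been found and none of its programs is blocked. At every step the process selects the first eligible certificate, if there is one.

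Each selected certificate has a leaf with true $R_v$. Its program $u_v$ was not blocked at the moment of selection, and it is blocked forever after. Different selections give different programs of this kind, so the total number $m$ of selections is less than $2^{\ell+1}$. Let $B$ be the true sentence ``the process for $\ell$ makes at most $m$ selections''. It is computable from $m$ written with $\ell+1$ bits, so $\K(B)\le\ell+O(1)$.

A program that prints a true sentence cannot remain blocked. Indeed, in a selected certificate $G$ is false. If $A_v$ is true, then $R_v$ is false, and a counterexample to it is eventually found.

The assumption gives a certificate for $F$ in which all $A_v$ are true. Choose a moment after the last selection at which this certificate has been enumerated and none of its programs is blocked. The run of the process up to this moment can be verified in $\PA$. Now reason in $\PA+B$. There are no further selections, so these programs are never blocked again. If $F$ had a counterexample, our certificate would become eligible, and one more selection would be made. Therefore $F$ holds. (End of proof.)

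\textbf{Remark}. Incompressibility relative to the halting problem is enough for Proposition~\ref{main}. Use the code with a larger parameter $d'$ in place of $d$, and take the random axiom $\K^{\mathbf{0}'}(r\mid y)\ge|r|-d$, which costs $2^{-d}$. In $\PA$ we argue as follows. The oracle computes $s=g_N$ from $N=|y|$. If $s\ne y$ and $r\in G_s$, then $r$ is determined by $d'$ and its $j$-bit number in $G_s$, so $\K^{\mathbf{0}'}(r\mid y)\le j+O(\log d')$. For a suitable $d'=2d+O(1)$ this is less than $|r|-d=j+d'-d$. So the new axiom implies $R(r)$.

\section{Guessing instead of trusting}\label{guessing}

Now suppose there is no authority, and we just draw an axiom and hope that it is true. A \emph{lottery with $n$ coins} is a list $L$ of sentences $A_r$ indexed by $n$-bit strings. Its \emph{error} is the fraction of $r$ for which $A_r$ is false; no bound on the error has to be provable. Its \emph{success} for a sentence $F$ is the fraction of \emph{winning} $r$, those for which $A_r$ is true and $\PA+A_r\vdash F$.

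How many bits of advice replace the coins? Let $P(F\mid L)$ be the price defined with $\K(A\mid L)$ instead of $\K(A)$. Naming a winning $r$ gives $P(F\mid L)\le n+O(1)$. But the axiom $A$ may be any true sentence, and one would expect $O(1)$ bits to suffice when the success is a positive constant. This is so only above the threshold that appears in the conservation theorem.

\begin{prop}[threshold]\label{threshold}
Fix dyadic rationals $p,\eps\in(0,1/2)$. Consider lotteries $L$ with $n$ coins and error at most $\eps$, and sentences $F$ for which the success is at least $p$. The largest possible value of $P(F\mid L)$ is
$$
\begin{cases}
O(1)&\text{if } p>\eps,\\
\log n\pm O(1)&\text{if } p=\eps,\\
n\pm O(1)&\text{if } p<\eps,
\end{cases}
$$
where the constants depend on $p$ and $\eps$. The lower bounds are achieved by lotteries $A_r=R(r)$, where the formula $R$ does not depend on $n$ and the error bound is provable in $\PA$.
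\end{prop}

Let $N=2^n$, and let $n$ be so large that $z=\eps N$ and $w=pN$ are integers. We start with the upper bounds. Let $Z$ be the set of indices of false sentences, and let $W$ be a set of $w$ winning indices. It is enough to find a true axiom that implies $\bigvee_{r\in W}A_r$. If $|Z|<w$, we take ``fewer than $w$ sentences of the list are false'', written as a propositional combination of the $A_r$. This covers the case $p>\eps$. If $p=\eps$ and $|Z|=w$, the least elements of the disjoint sets $Z$ and $W$ differ in some bit, say the $i$th. We take the true axiom of the form ``exactly $w$ sentences are false, and the $i$th bit of the least index of a false sentence is $b$''. It implies that the set of false indices has size $w$ and differs from $W$, and it is described by $\log n+O(1)$ bits. For $p<\eps$ the trivial bound is all we need.

For the lower bounds suppose we are given $t$ families of $z$-element subsets of an $N$-element set. Call a pair of disjoint sets $Z$, $W$ of sizes $z$, $w$ \emph{good} if every family that contains $Z$ also contains a superset of $W$.

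\begin{lemma}\label{topology}
A good pair exists if $w=z$ and $2^t\le N-2z$. It also exists if $1\le t\le z-w$.
\end{lemma}

In the first case, color each $z$-element set by the list of the families that contain it. Lov\'asz's theorem~\cite{lovasz} says that if the $z$-element subsets of an $N$-element set are colored with fewer than $N-2z+2$ colors, then two disjoint sets have the same color. They form a good pair.

In the second case we use the Borsuk--Ulam theorem in the following form~\cite{matousek}: if the unit sphere in $\mathbb{R}^t$ is covered by $t$ closed sets, one of them contains two opposite points. Let the ground set be $\{1,\dots,N\}$. For a unit vector $a$ consider the polynomial
$$
f_a(x)=a_1x+a_2x^2+\dots+a_tx^t.
$$
It is not constant, so it takes each value at most $t$ times. Sort the ground set by increasing values of $f_a$, breaking ties arbitrarily. Let $W(a)$ consist of the first $w$ elements and $Z(a)$ of the last $z$ elements. These sets are disjoint since $z+w\le N$.

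Assume that there is no good pair. Then we can color each $a$ by a family that contains $Z(a)$ but no superset of $W(a)$. The closure of some color class contains opposite points $a$ and $-a$. Choose $a'$ near $a$ and $a''$ near $-a$, both of this color, so close that every strict inequality between values of $f_a$ on the ground set is preserved by $f_{a'}$ and reversed by $f_{a''}$.

Let $x\in W(a')$. The elements where $f_a$ is smaller than $f_a(x)$ precede $x$ in the order for $a'$, so there are fewer than $w$ of them. At most $t$ elements have the value $f_a(x)$. All the remaining elements precede $x$ in the order for $a''$. Since $w+t\le z$, we get $x\in Z(a'')$. Thus the family used as the common color contains a superset $Z(a'')$ of $W(a')$. This contradiction proves the lemma.

Now we let a self-referential formula choose a good pair against all simple axioms. Let $k=k(n)$ be the largest integer such that $t=2^{k+1}$ satisfies the condition of the lemma. Then $k=\log n-O(1)$ if $p=\eps$, and $k=n-O(1)$ if $p<\eps$.

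For any formula $Q(x)$ and any $n$, consider the lottery $L$ formed by the sentences $Q(r)$ with $|r|=n$. Each program $u$ of length at most $k$ gives a family $\mathcal{F}_u$. If $u$ on input $L$ prints a sentence $A$, then $\mathcal{F}_u$ consists of the $z$-element sets $Z\subset\{0,1\}^n$ such that
$$
\PA+A+\{\lnot Q(r): r\in Z\}\quad\text{is consistent.}
$$
Otherwise $\mathcal{F}_u$ is empty. Let $Z(Q,n)$, $W(Q,n)$ be the first good pair for these families. (If $n$ is too small or there is no good pair, let both sets be empty.) This is an arithmetical definition, and $\PA$ proves that $|Z(Q,n)|\le\eps2^n$. By the diagonal lemma there is a formula $R$ such that
$$
\PA\vdash\ \forall x\,\bigl(R(x)\leftrightarrow x\notin Z(R,|x|)\bigr).
$$
The lottery $L$ formed by the sentences $R(r)$ with $|r|=n$ provably has error at most $\eps$. For large $n$ the sets $Z=Z(R,n)$ and $W=W(R,n)$ form a good pair by Lemma~\ref{topology}. Put $F=\bigvee_{r\in W}R(r)$. Since $W$ is disjoint from $Z$, all $r\in W$ are winning, and the success is at least $p$.

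Suppose a program $u$ of length at most $k$ prints a true sentence $A$ on input $L$. The standard model shows that $Z\in\mathcal{F}_u$. Hence $\mathcal{F}_u$ contains a superset of $W$, and so $\PA+A+\lnot F$ is consistent. Therefore $P(F\mid L)>k$. (End of proof.)

So a legal random axiom with error $\eps$ may be true and prove $F$ with probability $0.99\,\eps$, while no true axiom noticeably simpler than the random one proves $F$. Here again universal sentences behave differently.

\begin{prop}\label{coding}
Assume that $F$ is universal, or that all the sentences of the lottery $L$ are universal. If the success is at least $2^{-k}$ for an integer $k\ge0$, then $P(F\mid L)\le k+O(1)$, whatever the error is.
\end{prop}

We may assume that $k\le n$. Let $m$ be the number of $r$ for which $A_r$ is refutable in $\PA$. Then $m<2^n$, so $i=\lfloor m/2^{n-k}\rfloor$ can be written with $k$ bits. Take the true axiom ``there are fewer than $(i+1)2^{n-k}$ indices $r$ such that $A_r$ is refutable''. In $\PA$ we can exhibit $m$ such indices, and none of them is winning. By~\eqref{sigma}, the assumption $\lnot F$ adds all the winning indices. This gives at least $m+2^{n-k}\ge(i+1)2^{n-k}$ of them, contrary to the axiom. (End of proof.)

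\section{Incompressible prefixes}\label{prefixes}

Finally, let the coin be tossed forever. With probability $1$ the resulting sequence $X$ satisfies $\K(X_n)\ge n-c$ for some $c$ and infinitely many $n$, where $X_n$ is its prefix of length $n$. The sequences with this property are exactly the $2$-random ones~\cite{miller,nst}. Let the authority tell us only for which lengths the inequality holds.

The complexities of \emph{all} strings imply all true universal statements~\cite{shen}, and so do axioms about one specially chosen string of each length~\cite{brstv}. Axioms about prefixes of a random sequence are studied in~\cite[Section~4]{brstv} and~\cite[Chapter~5]{vermeeren}. As far as we know, it was left open whether the axioms above can be that strong for some sequence. They are, for every $2$-random sequence.

\begin{prop}\label{tworandom}
Assume that $\K(X_n)\ge n-c$ for infinitely many $n$. Then $\PA$ together with all the true statements ``$\K(X_n)\ge n-c$'' (for this $X$ and this $c$) proves every true universal statement.
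\end{prop}

Let $F$ be a true universal statement. Consider the following algorithm with a parameter $k$. It first searches for the least counterexample $t$ to $F$. If $t$ is found, a string of length $n$ is declared \emph{alive} when no program shorter than $n-c$ prints it within $t$ steps. Then, for $n=k,k+1,\ldots$, the algorithm looks at the alive strings of length $n$ that have no marked prefix, and \emph{marks} the first $2^{n-k}$ of them. If there are fewer, it marks them all. Call the length $n$ \emph{full} if exactly $2^{n-k}$ strings of this length are marked.

Two facts about this algorithm are provable in $\PA$. First, no marked string is a proper prefix of another one, so there are at most $2^k$ full lengths. Second, a marked string of length $n$ is described by $k$ and its ordinal number written with $n-k$ bits. So its complexity is at most $n-k+O(\log k)$, with a constant depending on $F$ and $c$. Fix $k$ so large that this bound is less than $n-c$.

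Choose $m$ such that $\K(X_n)\ge n-c$ for more than $2^k$ lengths $n$ between $k$ and $m$. Reason in our theory and assume that $F$ is false. Since $F$ is in fact true, $t$ provably exceeds any given numeral. So each of the finitely many prefixes $X_n$ with $n\le m$ and $\K(X_n)<n-c$ is provably not alive, and therefore not marked. For the other $n\le m$ our axioms show that $X_n$ is alive and not marked. Such a string has no marked prefix, so for $n\ge k$ it could escape marking only if $n$ is full. We get more than $2^k$ full lengths, a contradiction. (End of proof.)

\textbf{Questions}. Is the factor $2$ in Proposition~\ref{general} necessary? The sentences $F$ in the lower bounds of Proposition~\ref{threshold} have exponential length; can they be made polynomially long in $n$?

\section{Acknowledgements}

Proof strategies, their soundness and the conservation theorem are due to Shen~\cite{shen}. Using the number of halting programs as an axiom goes back to Chaitin, and universal statements are classified by their complexity in~\cite{brstv}. Lemma~\ref{fingerprint} is a logical form of the classical randomized test for equality of two strings (Freivalds, Rabin, Yao; see~\cite{kn}). The upper bound for $p=\eps$ is the usual nondeterministic protocol for inequality. The second half of Lemma~\ref{topology} follows the pattern of the geometric proofs of Lov\'asz's theorem by B\'ar\'any and Greene (see~\cite{matousek}); the Borsuk--Ulam theorem is applied to a related communication problem in~\cite{hhm}. Turning a counterexample into a time bound for complexity, as in Proposition~\ref{tworandom}, is the method of~\cite{shen,brstv}.

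\begin{thebibliography}{99}

\bibitem{brstv}
L.~Bienvenu, A.~Romashchenko, A.~Shen, A.~Taveneaux, S.~Vermeeren, The axiomatic power of Kolmogorov complexity, \emph{Annals of Pure and Applied Logic} 165 (2014), 1380--1402; arXiv:1301.3392.

\bibitem{chaitin74}
G.~Chaitin, Information-theoretic limitations of formal systems, \emph{Journal of the ACM} 21 (1974), 403--424.

\bibitem{chaitin87}
G.~Chaitin, Incompleteness theorems for random reals, \emph{Advances in Applied Mathematics} 8 (1987), 119--146.

\bibitem{cs}
C.~Conidis, T.~Slaman, Random reals, the rainbow Ramsey theorem, and arithmetic conservation, \emph{Journal of Symbolic Logic} 78 (2013), 195--206.

\bibitem{hhm}
H.~Hatami, K.~Hosseini, X.~Meng, A Borsuk--Ulam lower bound for sign-rank and its applications, \emph{Proceedings of STOC 2023}.

\bibitem{kn}
E.~Kushilevitz, N.~Nisan, \emph{Communication Complexity}, Cambridge University Press, 1997.

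\bibitem{lovasz}
L.~Lov\'asz, Kneser's conjecture, chromatic number, and homotopy, \emph{Journal of Combinatorial Theory, Series A} 25 (1978), 319--324.

\bibitem{matousek}
J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{miller}
J.~Miller, Every 2-random real is Kolmogorov random, \emph{Journal of Symbolic Logic} 69 (2004), 907--913.

\bibitem{monroe}
H.~Monroe, Toward a characterization of simulation between arithmetic theories, arXiv:2604.27787 (2026).

\bibitem{nst}
A.~Nies, F.~Stephan, S.~Terwijn, Randomness, relativization and Turing degrees, \emph{Journal of Symbolic Logic} 70 (2005), 515--535.

\bibitem{shen}
A.~Shen, Are random axioms useful?, arXiv:1109.5526 (2011).

\bibitem{vermeeren}
S.~Vermeeren, \emph{Notions and Applications of Algorithmic Randomness}, PhD thesis, University of Leeds, 2013.

\end{thebibliography}

\end{document}
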